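# Covering numbers of heat kernel spaces with measurable coefficients

Claude

*Autonomous unpublished manuscript*

*Keywords:* Covering numbers; Heat kernels; Reproducing kernel Hilbert spaces; Measurable coefficients; Small deviations

**Abstract.** Kühn [J. Complexity 27 (2011) 489–499] showed that the metric entropy of a Gaussian reproducing kernel Hilbert space on a $d$-dimensional cube has order $(\log\frac1\varepsilon)^{d+1}/(\log\log\frac1\varepsilon)^d$. This refuted the order $(\log\frac1\varepsilon)^{d/2+1}$ conjectured by Zhou.

We show that Kühn's law does not depend on analyticity. For the heat kernel of any uniformly elliptic operator on $\mathbb R^d$ with *measurable* coefficients, the entropy lies between these two orders. In dimensions one and two Kühn's order always holds. For a Riemannian metric on the plane with cone angle $\vartheta$ at infinity, the exact constant is $\vartheta/3\pi$. In higher dimensions Kühn's order is generic up to a triple logarithmic factor, but it can fail: in dimension three *every* exponent between Zhou's and Kühn's occurs. The same results hold for small deviations of the associated Gaussian fields.

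## 1. Introduction

Error bounds for kernel methods are commonly derived from covering numbers, see Cucker and Smale [7] and Steinwart and Christmann [25]. By the work of Kuelbs and Li [16], the same numbers govern small deviations of Gaussian processes. In both subjects one wants to know which properties of a kernel determine the size of its reproducing kernel Hilbert space (RKHS).

For a compact operator $T$, let $\mathcal N(\varepsilon,T)$ be the least number of $\varepsilon$-balls needed to cover the image of the unit ball. Let $I$ be the embedding of an RKHS on a $d$-dimensional cube into the continuous functions. For the Gaussian kernel, Zhou [27] conjectured that $\log\mathcal N(\varepsilon,I)$ has order $(\log\frac1\varepsilon)^{d/2+1}$. Kühn [17] proved that the true order is

$$\psi_d(\varepsilon):=\frac{(\log\frac1\varepsilon)^{d+1}}{(\log\log\frac1\varepsilon)^d}.$$

Steinwart and Fischer [26] improved the constants, and Karol' and Nazarov [14] found the exact constant in the related $L_2$ small deviation problem. These proofs use power series or tensor products. The order resembles that of classical spaces of entire functions, so it is natural to attribute it to analyticity, cf. [17, Remark 5].

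The Gaussian kernel is also the heat kernel of Euclidean space, and heat kernels are its usual substitute when the geometry is curved or inhomogeneous [18]. On compact spaces, where the spectrum is discrete, Castillo et al. [6] showed that they have Zhou's order. Here we consider heat kernels on $\mathbb R^d$ with bounded measurable coefficients. In general such a kernel is only Hölder continuous, and its RKHS has no explicit basis.

We prove that $\psi_d$ is nevertheless always an upper bound, and that it is always the exact order if $d\le2$. For planar Riemannian metrics we find the exact constant, which depends only on the geometry at infinity. In dimension three the order $\psi_3$ remains typical, but all exponents between Zhou's and Kühn's are attained.

Upper bounds for singular numbers of rough equations have been studied before, see Koch et al. [15]. Hauck et al. [11] recently obtained the optimal width estimate for local solutions of elliptic equations, using a determinant argument of Li and Wang [20]. Our general upper bound combines their argument with the addition of a variable, as in [12]. The main work here lies in the matching lower bounds, the exact constants and the counterexamples. We know of no earlier results of these kinds for variable coefficients on $\mathbb R^d$. As in [17], the lower bound comes from a determinant. The Hilbert matrix is replaced by a triangular matrix built from polyharmonic functions.

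Section 2 collects the tools. The main theorem is stated and proved in Section 3, and Section 4 transfers it to small deviations.

## 2. Preliminaries

We write $f\sim g$ if $f/g\to1$, and $f\asymp g$ if $f/g$ stays between two positive constants. The letter $L$ denotes a large number, and $L=\log\frac1\varepsilon$ whenever $\varepsilon$ occurs. Positive constants $c,C$ may depend on the fixed data, but not on $L$ or on running indices. We put $Q=[-1,1]^d$ and $B_r=\{x\in\mathbb R^d:|x|<r\}$.

### 2.1. Singular numbers of operators

For a bounded operator $T$ between Hilbert spaces, let $s_n(T)$ be its distance from the operators of rank $<n$. This is also the infimum of the norms of its restrictions to subspaces of codimension $<n$. Put $D_n(T)=s_1(T)\cdots s_n(T)=\|\wedge^nT\|$. We use the standard inequalities [9]

$$s_{m+n-1}(S+T)\le s_m(S)+s_n(T),\quad s_{m+n-1}(ST)\le s_m(S)s_n(T),\quad D_n(ST)\le D_n(S)D_n(T).\tag{1}$$

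The first lemma is an elementary variant of Carleman's resolvent estimate.

**Lemma 1.** *Let $K_j:H_{j+1}\to H_j$, $0\le j<J$, be compact operators between Hilbert spaces with $\|K_j\|\le M$ and $s_{N+1}(K_j)\le\frac12$. Define $\mathcal K(v_0,\dots,v_J)=(K_0v_1,\dots,K_{J-1}v_J,0)$ on $H_0\oplus\dots\oplus H_J$. Then for all $n$*

$$D_n\big((1-\mathcal K)^{-1}\big)\le2^n(1+2M)^{2NJ}.$$

**Proof.** Splitting off the first $N$ singular values of each $K_j$ gives $\mathcal K=\mathcal K'+\mathcal K''$. Both parts are strictly triangular, and $\|\mathcal K''\|\le\frac12$. Hence $1-\mathcal K=(1-\mathcal K'')(1-F)$, where $F=(1-\mathcal K'')^{-1}\mathcal K'$ is nilpotent, has rank at most $NJ$, and has norm at most $2M$.

The space $Z=\operatorname{ran}F+\operatorname{ran}F^*$ reduces $1-F$, which is the identity on $Z^\perp$ and has determinant one on $Z$. So the product of its singular values below one is at least $(1+2M)^{-2NJ}$. Now apply (1). □

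### 2.2. Heat kernels and their reproducing kernel Hilbert spaces

Let $A$ be a measurable field of real symmetric matrices and $\rho$ a measurable function on $\mathbb R^d$, such that for some $\Lambda\ge1$

$$\Lambda^{-1}\mathrm{Id}\le A\le\Lambda\,\mathrm{Id},\qquad\Lambda^{-1}\le\rho\le\Lambda.\tag{2}$$

Put $d\mu=\rho\,dx$. We write $\|\cdot\|_\Omega$ for the norm of $L_2(\Omega,\mu)$ and omit $\Omega=\mathbb R^d$. The form $\mathcal E(u,v)=\int A\nabla u\cdot\nabla v\,dx$ on $H^1(\mathbb R^d)$ defines the self-adjoint operator

$$\mathcal L=-\rho^{-1}\operatorname{div}(A\nabla\,\cdot\,)$$

in $L_2(\mu)$. This includes the Laplace–Beltrami operator of every Riemannian metric uniformly equivalent to the Euclidean one. Let $\mathcal L_R$ be the operator on $B_R$ with Dirichlet conditions.

The heat kernel $p_h$ of $e^{-h\mathcal L}$ is Hölder continuous and satisfies [23]

$$0\le p_h(x,y)\le Ch^{-d/2}e^{-c|x-y|^2/h}.\tag{3}$$

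Waves travel with speed at most $\Lambda$, see [24]. That is, if $\phi$ is supported in $B_r$, then $\cos(y\sqrt{\mathcal L})\phi$ is supported in $B_{r+\Lambda|y|}$. It coincides with $\cos(y\sqrt{\mathcal L_R})\phi$ as long as $r+\Lambda|y|<R$.

Fix $t>0$ and put $\tau=t/2$. By the spectral theorem,

$$e^{-\tau\mathcal L}=\int_{\mathbb R}\cos(y\sqrt{\mathcal L})\,g_\tau(y)\,dy,\qquad g_\tau(y)=(4\pi\tau)^{-1/2}e^{-y^2/4\tau}.\tag{4}$$

Let $I$ be the embedding of the RKHS of $p_t|_{Q\times Q}$ into $C(Q)$. The case $A=\mathrm{Id}$, $\rho=1$ is the Gaussian one. Since $x\mapsto p_\tau(x,\cdot)$ is a feature map, the unit ball of the RKHS is $\{e^{-\tau\mathcal L}f|_Q:\|f\|\le1\}$, see [25, Theorem 4.21].

For a non-empty bounded open set $\Omega$, consider the compact contraction $T_\Omega=1_\Omega e^{-\tau\mathcal L}$ on $L_2(\mu)$, and put

$$n_\Omega(L)=\#\{j:s_j(T_\Omega)\ge e^{-L}\},\qquad S_\Omega(L)=\sum_j\big(L+\log s_j(T_\Omega)\big)_+=\int_0^Ln_\Omega(u)\,du.$$

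**Lemma 2.** *Let $\Omega\subset Q\subset\Omega'$, and let $n_{\Omega'}$ grow at most polynomially. Then for every $\delta>0$ and all small $\varepsilon$*

$$S_\Omega(L-C)\le\log\mathcal N(\varepsilon,I)\le S_{\Omega'}((1+\delta)L).$$

*The same holds with $L_p(Q)$, $2\le p<\infty$, in place of $C(Q)$.*

**Proof.** The lower bound follows from the volume estimate $\mathcal N(\varepsilon,T_\Omega)\ge\varepsilon^{-n}D_n(T_\Omega)$.

For the upper bound let $u=e^{-\tau\mathcal L}f$ with $\|f\|\le1$, and let $m\in\mathbb N$ and $0<h\le1$. By (3) and the spectral theorem, $(1-e^{-h\mathcal L})^mu$ is bounded pointwise by $C_mh^m$. By (3), each $e^{-ih\mathcal L}u$ with $1\le i\le m$ is bounded on $Q$ by $C_mh^{-d/4}(\|u\|_{\Omega'}+h^m)$. Choosing $h^m=\|u\|_{\Omega'}$ with $m$ large, we get for every $\eta>0$

$$\|u\|_{C(Q)}\le C_\eta\|u\|_{\Omega'}^{1-\eta}.$$

Let $s_j>0$ and $f_j$ be the singular values and singular vectors of $T_{\Omega'}$, and put $u_j=e^{-\tau\mathcal L}f_j$. Since $\sum s_j^\eta<\infty$,

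$$|x_j|\le w_j:=c\,\varepsilon s_j^{2\eta-1}\ \text{ for all }j\quad\Longrightarrow\quad\Big\|\sum x_ju_j\Big\|_{C(Q)}\le\varepsilon.\tag{5}$$

Hence $\mathcal N(\varepsilon,I)\le\prod\lceil1/w_j\rceil$. Put $L'=L/(1-3\eta)$. Then

$$w_j\ge cs_j^{-\eta}\ge1\ \text{ if }s_j<e^{-L'},\qquad\log\frac1{w_j}\le L'+\log s_j+C\ \text{ otherwise}.\tag{6}$$

So $\log\mathcal N(\varepsilon,I)\le S_{\Omega'}(L'+C)$, and it remains to take $\eta$ small. □

A *chain* in $B_r$ is a sequence $u_0,\dots,u_{k-1}\in L_2(B_r)\cap H^1_{\rm loc}(B_r)$ with $\mathcal Lu_j=u_{j+1}$ weakly in $B_r$, where $u_k=0$. We extend these functions by zero. They will play the role of polynomials.

**Lemma 3.** *Every chain in $B_r$ satisfies*

$$\cos(y\sqrt{\mathcal L})u_0=\sum_{j<k}\frac{(-y^2)^j}{(2j)!}u_j\quad\text{on }B_{r-\Lambda|y|}.$$

*If $r\ge1$, then $\|u_j\|_{B_{1/2}}\le C^kk^{2j}\|u_0\|_{B_1}$ for all $j<k$.*

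**Proof.** Let $\phi\in L_2$ be supported in $B_{r'}$, and let $r'+\Lambda|y|<r$. The function $w(y)=\int_0^y\cos(y'\sqrt{\mathcal L})\phi\,dy'$ belongs to $H^1$ and has compact support in $B_r$. Put $F_j(y)=\langle\cos(y\sqrt{\mathcal L})\phi,u_j\rangle$. Here $u_j$ may be multiplied by a cutoff function that brings it into $H^1(\mathbb R^d)$. Therefore

$$F_j'(y)=-\mathcal E(w(y),u_j)=-\langle w(y),u_{j+1}\rangle=-\int_0^yF_{j+1}.$$

Together with $F_k=0$, this gives the identity.

Now apply it to the chain restricted to $B_1$. The right side is a polynomial of degree $<2k$ with values in $L_2(B_{1/2})$, bounded by $\|u_0\|_{B_1}$ for $|y|\le1/(2\Lambda)$. Its coefficients are therefore bounded by $C^k\|u_0\|_{B_1}$. Finally, $(2j)!\le4^kk^{2j}$. □

### 2.3. Harmonic functions

Let $\mathcal H(B_R)\subset L_2(B_R,\mu)$ be the space of weak solutions of $\operatorname{div}A\nabla u=0$. For $R\ge2$, let $\sigma_i(R)\le1$ be the singular values of the restriction map $\mathcal H(B_R)\to L_2(B_{1/2},\mu)$. By [8, Chapter 8], solutions with smooth boundary values are continuous on the closed ball, and

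$$\sup_{B_{1/4}}|u|\le C\|u\|_{B_{1/2}}.\tag{7}$$

The same estimate holds around any other center.

**Lemma 4.** *Let $l\ge1$ and $R\ge2$.*

(a) *If $d=2$, then $\sigma_{2l+1}(R)\ge R^{-Cl}$.*

(b) *Let $d\ge2$, and let $m\asymp l^{d-1}$ be the dimension of the harmonic polynomials of degree $\le l$. For $\lambda\ge1$, the coefficients $A_s=(1-s)\mathrm{Id}+sA$ satisfy $\sigma_1(R)\cdots\sigma_m(R)\ge R^{-\lambda ml}$ for all $s\in[0,1]$ outside a set of measure at most $Ce^{-c\lambda}$.*

**Proof.** (a) Let $u\ne0$ be a solution in $B_r$ whose boundary values form a trigonometric polynomial of degree $\le l$. By the Stoïlow factorization [2,3], $u=h\circ\chi$. Here $h$ is harmonic in the unit disc $\mathbb D$, and $\chi:B_r\to\mathbb D$ is a $\kappa$-quasiconformal homeomorphism with $\chi(0)=0$ and $\kappa=\kappa(\Lambda)$. By Mori's theorem [1], $\chi$ extends to a homeomorphism of the closures, and

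$$(|x|/16r)^\kappa\le|\chi(x)|\le16(|x|/r)^{1/\kappa}.$$

We use a classical argument on sign changes, cf. [22]. The function $h$ has at most $2l$ zeros on the unit circle. Let $q$ be the monic polynomial with simple zeros at its sign changes, and let $M=\max_{|j|\le2l}|\hat h(j)|$. On the circle $|q|\operatorname{sign}h$ agrees almost everywhere with a trigonometric polynomial of degree $\le l$. Hence $\int|hq|\le C^lM$.

For $|w|\le\frac12$ we have $|q(w)|\ge4^{-l}$ and

$$\frac z{z-w}=\frac{z\,q(z)}{(z-w)q(w)}+P(z),$$

where $P$ is a polynomial of degree $\le2l$, bounded by $C^l$ on the circle. The Poisson kernel is $2\operatorname{Re}\frac z{z-w}-1$. Consequently, for $0<a<1$,

$$\max_{|w|\le1/2}|h|\le C^lM\le C^la^{-2l}\max_{|w|\le a}|h|.$$

Take $r=32^\kappa R$ and $a=(64r)^{-\kappa}$. With (7) this gives $0<\|u\|_{B_R}\le R^{Cl}\|u\|_{B_{1/2}}$ for all non-zero $u$ in a space of dimension $2l+1$.

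(b) Let $P_1,\dots,P_m$ be homogeneous harmonic polynomials of degree $\le l$, orthonormal in $L_2(B_R,dx)$. They are also orthogonal on $B_{1/2}$. Let $\phi_i$ be their normalizations in $L_2(B_{1/2},dx)$.

The matrices $A_s$ are uniformly coercive for $s$ in a complex disc $U\supset[0,1]$ depending only on $\Lambda$. By the Lax–Milgram lemma, the $A_s$-solution $h_i(s)$ in $B_R$ with boundary values $P_i$ is holomorphic in $s\in U$. Its $L_2$-norm is at most $C(1+R\|\nabla P_i\|_{B_R})\le Cl$. Put

$$F(s)=\det\Big(\int_{B_{1/2}}h_i(s)\phi_j\,dx\Big)_{i,j\le m}.$$

Then $|F|\le R^{Cml}$ on $U$, and $|F(s)|\le R^{Cml}\sigma_1\cdots\sigma_m$ on $[0,1]$. Moreover $F(0)=\prod_i(2R)^{-\deg P_i-d/2}\ge R^{-Cml}$.

Cartan's estimate [19, Lecture 11] says that if $f$ is holomorphic on $U$ with $|f|\le1$ and $|f(0)|\ge e^{-B}$, then $|f|\ge e^{-\lambda B}$ on $[0,1]$ outside a set of measure $C_Ue^{-c_U\lambda}$. Apply this to $f=R^{-Cml}F$. □

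Finally let $d=2$ and $\det A=1$. These are exactly the Laplace–Beltrami operators, the metric being $\rho A^{-1}$. Put

$$\operatorname{cap}(R)=\min\{\mathcal E(u,u):u\in H^1_0(B_R),\ u=1\text{ on }B_1\}.$$

We call $\vartheta=\lim_{R\to\infty}\operatorname{cap}(R)\log R$ the *cone angle at infinity*, if the limit exists. For a flat cone it is the usual angle.

By the measurable Riemann mapping theorem [3], there is a quasiconformal homeomorphism $\chi:\mathbb R^2\to\mathbb C$ with $\chi(0)=0$ that turns $\mathcal E$ into the Dirichlet integral. It is quasisymmetric, so $|\chi|$ varies by at most a constant factor on each circle $|x|=R$. Hence $2\pi/\operatorname{cap}(|x|)=\log|\chi(x)|+O(1)$, and the existence of $\vartheta$ means that

$$\log|\chi(x)|\sim\beta\log|x|\quad\text{as }|x|\to\infty,\qquad\beta=2\pi/\vartheta.\tag{8}$$

## 3. Main result and proof

For constant coefficients, [17, Theorem 3] gives $\log\mathcal N(\varepsilon,I)\asymp\psi_d(\varepsilon)$. The following theorem describes what happens without any regularity assumption.

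**Theorem 5.** *Let $t>0$, and let $A$ and $\rho$ satisfy (2). The following statements hold as $\varepsilon\to0$.*

(i) *In every dimension,*
$$c\Big(\log\frac1\varepsilon\Big)^{d/2+1}\le\log\mathcal N(\varepsilon,I)\le C\psi_d(\varepsilon).$$

(ii) *If $d=1$, then $\log\mathcal N(\varepsilon,I)\sim\psi_1(\varepsilon)$. If $d=2$, then $\log\mathcal N(\varepsilon,I)\asymp\psi_2(\varepsilon)$.*

(iii) *If $d=2$, $\det A=1$ and the cone angle $\vartheta$ exists, then*
$$\log\mathcal N(\varepsilon,I)\sim\frac{\vartheta}{3\pi}\,\psi_2(\varepsilon).$$

(iv) *Let $d\ge3$, and let $I_s$ belong to the coefficients $(1-s)\mathrm{Id}+sA$ and $\rho$. For almost every $s\in[0,1]$,*
$$\limsup_{\varepsilon\to0}\frac{\log\mathcal N(\varepsilon,I_s)}{\psi_d(\varepsilon)}>0\quad\text{and}\quad\log\mathcal N(\varepsilon,I_s)\ge\frac{c\,\psi_d(\varepsilon)}{(\log\log\log\frac1\varepsilon)^{d-1}}.$$

(v) *Let $d\ge3$ and $d+1-\frac32\lfloor\frac d3\rfloor<\gamma<d+1$. There are coefficients satisfying (2) for which*
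$$\log\mathcal N(\varepsilon,I)=\Big(\log\frac1\varepsilon\Big)^{\gamma+o(1)}.$$
*In particular, all $\gamma\in(\frac d2+1,d+1)$ occur when $d$ is a multiple of three.*

*All assertions remain valid for the embeddings into $L_p(Q)$, $2\le p<\infty$.*

**Proof.** By Lemma 2 it suffices to bound $S_{B_1}$ from below and $n_{B_b}$ from above, where $b>\sqrt d$ is arbitrary but fixed.

For the upper bounds let $\Pi$ be the spectral projection of $\mathcal L$ onto $[0,(L+1)/\tau]$, and put $u_f=\Pi e^{-\tau\mathcal L}f$. Then $\|\mathcal L^ju_f\|\le(CL)^j\|f\|$. Since $\|(1-\Pi)e^{-\tau\mathcal L}\|\le e^{-L-1}$,

$$\|u_f\|_{B_b}\ge\tfrac12e^{-L}\|f\|\quad\text{on a space of dimension }n_{B_b}(L).\tag{9}$$

**Step 1.** *The general bounds.*

The Dirichlet eigenfunctions of the Laplacian on $B_1$ provide a space of dimension at least $cL^{d/2}$ on which $\tau\mathcal E(f,f)\le L\|f\|^2$. On this space Jensen's inequality gives $\langle T_{B_1}f,f\rangle\ge e^{-L}\|f\|^2$. Thus $n_{B_1}(L)\ge cL^{d/2}$, which is the lower bound in (i).

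For the upper bound put $U_f(x,y)=\cosh(y\sqrt{\mathcal L})u_f(x)$. This function solves the uniformly elliptic equation

$$\operatorname{div}_xA\nabla_xU+\partial_y(\rho\,\partial_yU)=0\quad\text{in }\mathbb R^{d+1}.$$

Let $\mathcal E_r(f)$ be its energy on the cube $C_r=(-r,r)^{d+1}$. In the space from (9) choose a subspace $Z$ of dimension $n=n_{B_b}(L)-1$ on which $U_f$ has mean zero over $C_b$. Let $D(r)$ be the determinant of $\mathcal E_r$ in an orthonormal basis of $Z$. The trace and Poincaré inequalities give the first of the following bounds, and the spectral theorem gives the second:

$$D(b)\ge(ce^{-2L})^n,\qquad D(r)\le e^{CnL}\ \text{ for }r\le b\sqrt L.\tag{10}$$

We now use the determinant argument of [11,20]. If $r=jh$ with $j\in\mathbb N$, the shell $C_{r+h}\setminus C_r$ consists of at most $Cj^d$ cubes of side $h$. Suppose that $U_f$ has the same mean $a$ on all of them. The Caccioppoli and Poincaré inequalities give

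$$\mathcal E_r(f)\le Ch^{-2}\int_{C_{r+h}\setminus C_r}|U_f-a|^2\le C\big(\mathcal E_{r+h}(f)-\mathcal E_r(f)\big).$$

Hence $\mathcal E_r(f)\le e^{-c}\mathcal E_{r+h}(f)$.

Put $q=\lfloor c_0n^{1/d}\rfloor$ with $c_0$ small. We may assume $q\ge1$. For $j<2q$ the last inequality holds on a subspace of $Z$ of dimension at least $n/2$. Since $\mathcal E_r\le\mathcal E_{r+h}$ on all of $Z$, we get $D(r)\le e^{-cn/2}D(r+h)$. Using $q$ shells of width $r/q$ yields $D(r)\le e^{-cnq/2}D(2r)$ for every $r\ge b$.

Iterate this $\lfloor\log_2\sqrt L\rfloor$ times and compare with (10). The result is $q\log L\le CL$. Therefore $n_{B_b}(L)\le C(L/\log L)^d$, and (i) is proved.

**Step 2.** *A lower estimate by a triangular determinant.*

Put $k=\lceil L/\log L\rceil$ and $R=\sqrt{L\log L}$, and let $m=O(k^{d-1})$. We claim that

$$S_{B_1}(L)\ge\frac1{2\log L}\sum_{i\le m}\big(L+\log\sigma_i(R)\big)_+^2-O(k^{d+1}\log\log L).\tag{11}$$

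Note that $k^{d+1}\asymp\psi_d/\log L$.

Let $E=L/(\log L)^6$ and $G=\mathcal L_R^{-1}$. Define $\mathcal K$ on $L_2(B_R,\mu)^k$ as in Lemma 1, with all $K_j=EG$. Comparison with the Laplacian gives $s_i(G)\le CR^2i^{-2/d}$. So Lemma 1 applies with $N\le C(ER^2)^{d/2}$ and $M\le L^2$, and

$$\log D_n\big((1-\mathcal K)^{-1}\big)\le n\log2+O(k^{d+1}).\tag{12}$$

Let $\mathbb V=(1-\mathcal K)^{-1}\big(\mathcal H(B_R)^k\big)$. For $v\in\mathbb V$ the functions $u_j=E^jv_j$ form a chain in $B_R$. So do the functions $f_l=\sum_j\tau^ju_{j+l}/j!$, and $\|f_l\|\le E^le^{\tau E}\|v\|$. The polynomial $P(y)=\sum_l(-y^2)^lf_l/(2l)!$ satisfies

$$\int P(y)g_\tau(y)\,dy=\sum_l\frac{(-\tau)^l}{l!}f_l=u_0,\qquad\|P(y)\|\le e^{\tau E+|y|\sqrt E}\|v\|.$$

By (4) and Lemma 3,

$$\|u_0-e^{-\tau\mathcal L}f_0\|_{B_1}\le2\|v\|\int_{|y|\ge(R-1)/\Lambda}e^{\tau E+|y|\sqrt E}g_\tau(y)\,dy\le e^{-L}\|v\|.$$

Thus the $i$-th singular number of the map $v\mapsto u_0|_{B_1}$ on $\mathbb V$ is at most $e^{\tau E}s_i(T_{B_1})+e^{-L}$.

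Let $h_i\in\mathcal H(B_R)$ be orthonormal singular vectors for $\sigma_i=\sigma_i(R)$. The functions $\phi_i=1_{B_{1/2}}h_i/\sigma_i$ are orthonormal too. Let

$$\mathcal I=\{(i,j):i\le m,\ j\ge0,\ L+\log\sigma_i-j\log L>0\}.$$

Then $j<k$ on $\mathcal I$, and $n:=\#\mathcal I=O(k^d)$. Define $\Phi:\mathbb V\to\mathbb R^{\mathcal I}$ by $(\Phi v)_{ij}=k^{-2j}\langle u_j,\phi_i\rangle$. Lemma 3 gives $|\Phi v|\le C^k\|u_0\|_{B_1}$. Since $E\le k$, it follows that

$$\log D_n(\Phi)\le O(nk)+\sum_{i\le n}\log\big(s_i(T_{B_1})+e^{-L}\big)\le S_{B_1}(L)-nL+O(k^{d+1}).\tag{13}$$

Let $\iota:\mathbb R^{\mathcal I}\to\mathcal H(B_R)^k$ be the isometry that sends the basis vector $(i,j)$ to $h_i$, placed in component $j$. After applying $(1-\mathcal K)^{-1}$, component $j$ is still $h_i$ and the higher components are still zero. So the matrix $\Phi(1-\mathcal K)^{-1}\iota$ is triangular, with diagonal entries $\sigma_i(E/k^2)^j$.

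We bound its determinant by (1), (12) and (13). As $\log(k^2/E)=\log L+O(\log\log L)$, we obtain

$$S_{B_1}(L)\ge\sum_{(i,j)\in\mathcal I}(L+\log\sigma_i-j\log L)-O(k^{d+1}\log\log L).$$

The inequality $\sum_{j\ge0}(x-ja)_+\ge x_+^2/(2a)$ now proves (11).

**Step 3.** *The lower estimates in* (ii), (iii) *and* (iv).

*Case $d=1$.* The solutions $1$ and $\int_0^xA^{-1}$ show that $\sigma_2(R)\ge cR^{-2}$. Hence (11) with $m=2$ gives $S_{B_1}(L)\ge(1-o(1))\psi_1$.

*Case $d=2$.* By Lemma 4(a), $\log\sigma_i(R)\ge-L/2$ for $i\le ck$. So $S_{B_1}(L)\ge c\psi_2$.

Under the assumptions of (iii), use the solutions $P\circ\chi$, where $P$ is a harmonic polynomial of degree $\le l$. The set $\chi(B_{1/4})$ contains a fixed disc around zero. By (8), $|\chi|\le L^{\beta/2+o(1)}$ on $B_R$. The Cauchy estimates and (7) give, uniformly in $l\ge1$,

$$\log\sigma_{2l+1}(R)\ge-l\big(\tfrac\beta2+o(1)\big)\log L-C\log L.$$

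Each $l$ accounts for two singular values, so (11) yields

$$S_{B_1}(L)\ge\frac{1-o(1)}{\log L}\int_0^\infty\Big(L-\frac{\beta l}2\log L\Big)_+^2dl=\Big(\frac2{3\beta}-o(1)\Big)\psi_2.$$

Here $2/(3\beta)=\vartheta/(3\pi)$.

*Case $d\ge3$.* Let $1\le\lambda\le C\log\log L$ and $l=\lfloor L/(2\lambda\log L)\rfloor$. Outside the exceptional set of Lemma 4(b) we have $\sum_{i\le m}(L+\log\sigma_i)\ge mL/2$. By (11) and the Cauchy–Schwarz inequality,

$$S_{B_1}(L)\ge c\lambda^{1-d}\psi_d\quad\text{for all $s$ outside a set of measure }Ce^{-c\lambda}.$$

Let $L$ run through the powers of two. If $\lambda$ is a large multiple of $\log\log L$, these measures are summable. The Borel–Cantelli lemma and the monotonicity of $S_{B_1}$ then give the second assertion of (iv). If $\lambda$ is fixed, the set of $s$ that are exceptional for all large such $L$ has measure at most $Ce^{-c\lambda}$. Letting $\lambda\to\infty$ gives the first assertion.

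**Step 4.** *Upper estimates with exact constants.*

Fix $0<\delta<\frac1{10}$ and put $J=\lceil L/((1-5\delta)\log L)\rceil$.

*Case $d=1$.* Require that $\mathcal L^ju_f$ and $A(\mathcal L^ju_f)'$ vanish at zero for all $j<J$. Integrating $2J$ times gives

$$\|u_f\|_{B_b}\le\frac{C^J}{(2J-1)!}\|\mathcal L^Ju_f\|\le(CL/J^2)^J\|f\|=o(e^{-L})\|f\|.$$

By (9), $n_{B_b}(L)\le2J$. Integration in $L$ and $\delta\to0$ complete the proof of (ii).

*Case $d=2$, under the assumptions of* (iii). We pass to complex scalars, which does not change singular numbers. Normalize $\chi$ so that $|\chi|\le1$ on $B_b$. Put $z_0=L^{-\beta/2}$ and use $z=z_0\chi(x)$ as coordinate. Write $d\mu=w\,dz$, where $dz$ is area measure. The equation $\mathcal Lu=g$ becomes $-\Delta u=wg$. By (8),

$$\{|z|\le s\}\subset B_{r(s)},\qquad r(s):=s^{1/\beta}L^{1/2+\delta},\quad z_0\le s\le4.$$

(a) *Right inverses of $\mathcal L$.* For $g\in L_2(\mathbb D,dz)$ put

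$$Vg(z)=\frac1\pi\int_{\mathbb D}\frac{g(\zeta)}{\bar z-\bar\zeta}\,d\zeta.$$

Then $\partial Vg=1_{\mathbb D}g$, and $|Vg|\le\|g\|_2$ for $|z|\ge2$. The Dirichlet integral of $Vg$ over $\mathbb C$ is at most $C\|g\|_2^2$, because the Beurling transform is an isometry [3]. This integral equals the energy $\mathcal E$ in the $x$-plane.

Regard $V$ as an operator from $L_2(\mathbb D,dz)$ to $L_2(\mathbb D,\mu)$. Apply Poincaré's inequality in the $x$-plane, first on $B_{2r(2)}$ and then on fewer than $N$ equal squares covering $B_{r(s)}$. This gives

$$\|V\|\le CL,\qquad s_N(1_{\{|z|\le s\}}V)\le Cr(s)/\sqrt N\quad(N\ge2).\tag{14}$$

Since $V\partial\phi=\phi$ for test functions on $\mathbb D$, we have $\bar\partial V^*g=-wg$. So $G_0=\frac14VV^*$ satisfies $-\Delta G_0g=wg$ in $\mathbb D$. For $\nu\in\mathbb N$ and $g$ vanishing near zero, put

$$G_\nu g=\tfrac14\,\bar z^\nu\,V\big[(z/\bar z)^\nu\,V^*(z^{-\nu}g)\big].$$

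The function $((z/\zeta)^\nu-1)/(z-\zeta)$ is a polynomial in $z$ of degree $<\nu$. Hence inserting the powers changes $V^*$ by such a polynomial and $V$ by the conjugate of one. Also $V(z^l)=z^{l+1}/(l+1)$ on $\mathbb D$. Therefore

$$G_\nu g-G_0g\ \text{ is a harmonic polynomial of degree }\le\nu.\tag{15}$$

(b) *Weighted estimates.* Put $\omega=\max(|z|,z_0)$, $\alpha_j=2(J-j)/\beta$ and $\nu_j=\lceil\alpha_j\rceil$. For $0\le j\le J$, let $H_j$ be $L_2(\mathbb D,\mu)$ with the norm $\|\omega^{-\alpha_j}g\|_{\mathbb D}$. Define $K_j:H_{j+1}\to H_j$ by

$$K_jg=E\,G_{\nu_j}(1_{\{|z|>z_0\}}g)+E\,G_0(1_{\{|z|\le z_0\}}g),\qquad\text{where now }E=L^{1-4\delta}.$$

We claim that Lemma 1 applies with $M=L^C$ and $N\le L^{2-\delta}$.

Put $e=\nu_j-\alpha_j\in[0,1)$. The operator $\omega^{-\alpha_j}K_j\omega^{\alpha_{j+1}}$ is a sum of two operators $E\theta_1V\theta_2V^*\theta_3$, with multipliers satisfying

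$$|\theta_1|\le\omega^e,\qquad|\theta_2|=1,\qquad|\theta_3|\le\omega^{-e-2/\beta}.$$

For the second summand, this is seen by inserting $z_0^{\nu_j}$ on the left and $z_0^{-\nu_j}$ on the right. In particular $\|K_j\|\le L^C$.

Divide $\mathbb D$ into the $O(\log L)$ sets $\Omega_0=\{|z|\le z_0\}$ and $\Omega_a=\mathbb D\cap\{2^{a-1}z_0<|z|\le2^az_0\}$, $a\ge1$. With $V_{ai}=1_{\Omega_a}V1_{\Omega_i}$, each of the two operators is the sum of the pieces

$$E\,\theta_1V_{ai}\theta_2V_{a'i}^*\theta_3.$$

If $|a-i|\ge2$, expand the kernel of $V_{ai}$ in a geometric series with ratio at most $\frac12$. Keeping $C\log L$ terms approximates the piece within $1/L$ by an operator of rank $C\log L$. The same applies if $|a'-i|\ge2$.

Only $O(\log L)$ pieces remain. On the sets involved in each of them, $\omega\asymp s:=2^{i+1}z_0$. By (1) and (14), its singular number of index $2N'$ is at most

$$CEs^{-2/\beta}r(s)^2/N'=CL^{2-2\delta}/N'.$$

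With $N'=\lceil L^{2-3\delta/2}\rceil$, the total rank is below $L^{2-\delta}$ and the total error tends to zero. This proves the claim. Lemma 1 now gives

$$s_n\big((1-\mathcal K)^{-1}\big)\le e^{o(L)}\quad\text{for }n=\lceil L^{2-\delta/2}\rceil.\tag{16}$$

(c) *Counting conditions.* Put $v_j=E^{-j}\mathcal L^ju_f$ for $0\le j\le J$. Then $\|v_j\|\le W:=(CL^{4\delta})^J\|f\|$. For $j<J$ the function $h_j=v_j-EG_0v_{j+1}$ is harmonic in $\mathbb D$, and $\|h_j\|_{\mathbb D}\le L^CW$.

By quasisymmetry, a unit ball of the $x$-plane centered on $\{|z|=\frac12\}$ lies in $\{|z|<1\}$ when $L$ is large. So (7) and the maximum principle give $|h_j|\le L^CW$ for $|z|\le\frac12$.

For each $j<J$, require that the harmonic function $v_j-K_jv_{j+1}$ have vanishing Taylor polynomial of degree $\nu_j$ at zero. These are $2\nu_j+1$ linear conditions on $f$. By (15), the function then equals $h_j$ minus its Taylor polynomial. It is therefore bounded by $(2|z|)^{\nu_j}L^CW$ for $|z|\le\frac14$, and by $|h_j|+2^{\nu_j}L^CW$ elsewhere. Its norm in $H_j$ is at most $8^{\nu_j}L^CW$. Since $\nu_j=o(L)$ and $\alpha_J=0$, we get $\|(1-\mathcal K)v\|\le e^{o(L)}W$.

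By (16), at most $n$ further conditions ensure $\|v_0\|_{H_0}\le e^{o(L)}W$. As $B_b\subset\{|z|\le z_0\}$ and $z_0^{\alpha_0}=L^{-J}$,

$$\|u_f\|_{B_b}\le e^{o(L)}L^{-(1-4\delta)J}\|f\|=o(e^{-L})\|f\|.$$

Comparison with (9) gives

$$n_{B_b}(L)\le n+\sum_{j<J}(2\nu_j+1)=\Big(\frac2\beta+o(1)\Big)J^2.$$

Integrating and letting $\delta\to0$, we obtain $S_{B_b}(L)\le(\frac2{3\beta}+o(1))\psi_2$. This proves (iii).

**Step 5.** *A family of metrics on $\mathbb R^3$.*

Let $\Gamma=\{(m+n\sqrt2,m-n\sqrt2):m,n\in\mathbb Z\}$ and $\varrho=3+2\sqrt2$. The map $F(x,y)=(x/\varrho,\varrho y)$ preserves $\Gamma$ and the dual lattice $\Gamma^*=\{\kappa:\kappa\cdot\Gamma\subset2\pi\mathbb Z\}$. A power of $F$ turns any coordinate rectangle into one of bounded aspect ratio. Hence

$$\#\{(\xi,\eta)\in\Gamma^*:|\xi|\le X,\ |\eta|\le Y\}\asymp1+XY\qquad(X,Y>0).\tag{17}$$

The quotient $\Sigma=(\mathbb R^2/\Gamma)/\{\pm1\}$ is a polyhedral two-sphere with four cone points. For $\alpha>0$, equip $(0,\infty)\times\Sigma$ with the metric

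$$dr^2+r^2\big(a(r)^{-2}dx^2+a(r)^2dy^2\big),\qquad a(r)=\max(1,r)^\alpha.$$

We show that this space is bi-Lipschitz equivalent to $\mathbb R^3\setminus\{0\}$, although $a$ is unbounded. The map $F$ induces an orientation preserving piecewise linear homeomorphism of $\Sigma$. Every such homeomorphism of a sphere is piecewise linearly isotopic to the identity [10]. So there is a bi-Lipschitz homeomorphism $(s,p)\mapsto(s,F_sp)$ of $[0,1]\times\Sigma$ with $F_0=\mathrm{id}$ and $F_1=F$.

Choose a bi-Lipschitz homeomorphism $h:\Sigma\to S^2$, put $q=\varrho^{1/\alpha}$, and define

$$\Psi(r,p)=\begin{cases}r\,h(p),&r\le1,\\ r\,h(F_sF^np),&r=q^{n+s},\ n\in\mathbb N_0,\ 0\le s\le1.\end{cases}$$

This homeomorphism is bi-Lipschitz for $r\le q$. On the shell $q^n\le r\le q^{n+1}$, the map $(r,p)\mapsto(q^{-n}r,F^np)$ is a similarity onto the first shell, and $\Psi(r,p)=q^n\Psi(q^{-n}r,F^np)$. So the distortion of lengths is the same on all shells, and $\Psi$ is bi-Lipschitz.

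Transporting the Dirichlet form and the volume by $\Psi$ gives coefficients $A,\rho$ on $\mathbb R^3$ that satisfy (2). The ball $B_R$ corresponds to $\{r<R\}$.

We now separate variables, as one does on Sol-manifolds [5]. Expand a function in $\cos(\xi x+\eta y)$, where $\kappa=(\xi,\eta)\in\Gamma^*/\{\pm1\}$, and multiply the coefficients by $r$. The origin has capacity zero, so $\mathcal L$ becomes the direct sum of the Friedrichs extensions in $L_2(0,\infty)$ of

$$H_\kappa=-\frac{d^2}{dr^2}+V_\kappa,\qquad V_\kappa(r)=\frac{a(r)^2\xi^2+a(r)^{-2}\eta^2}{r^2}.$$

For $r\ge1$ put $X_r=\sqrt L\,r^{1-\alpha}$ and $Y_r=\min(\sqrt L\,r^{1+\alpha},L)$. Then

$$\max_{1\le r\le\sqrt L}r\sqrt L\,X_rY_r=\max_{1\le r\le\sqrt L}\min(L^{3/2}r^3,L^2r^{2-\alpha})=L^{\gamma-1},\tag{18}$$

where $\gamma=4-\frac\alpha2$ for $\alpha\le2$, and $\gamma=\frac52+\frac3{2+2\alpha}$ for $\alpha\ge2$. As $\alpha$ varies, $\gamma$ takes every value in $(\frac52,4)$.

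**Step 6.** *Both $n_{B_1}(L)$ and $n_{B_b}(L)$ equal $L^{\gamma-1+o(1)}$ for these metrics.*

*Upper estimate.* Let $R=\sqrt{L\log L}$. By (4) and finite propagation speed, replacing $\mathcal L$ by $\mathcal L_R$ changes $T_{B_b}$ by at most $e^{-2L}$ in norm. We therefore count the singular values above $e^{-2L}$ of the operators $1_{(0,b)}e^{-\tau H_\kappa}$ on $(0,R)$, with Dirichlet conditions.

Put $\phi(r)=2L\min(1,(b+1-r)_+)$. If $|\kappa|\ge CL$, then $V_\kappa\ge\phi/\tau+\phi'^2$. For $v=e^{-sH_\kappa}v_0$ and $0<s\le\tau$, integration by parts gives

$$\frac d{ds}\int e^{2s\phi/\tau}v^2\,dr\le2\int\big(\phi/\tau+\phi'^2-V_\kappa\big)e^{2s\phi/\tau}v^2\,dr\le0.$$

So these modes have norm at most $e^{-2L}$ and contribute nothing.

For the other modes it suffices to count the eigenvalues of $H_\kappa$ below $2L/\tau$. Use Neumann bracketing with cuts at $1,2,4,\dots$. The interval starting at $r$ contributes at most $Cr\sqrt L$ eigenvalues. It contributes only if $\inf V_\kappa<2L/\tau$ on it. Together with $|\kappa|<CL$, this forces $|\xi|\le CX_r$ and $|\eta|\le CY_r$. The interval $(0,1)$ obeys the same bounds with $r=1$. By (17) and (18),

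$$n_{B_b}(L)\le C\sum_{1\le r=2^i\le R}r\sqrt L\,(1+X_rY_r)\le L^{\gamma-1+o(1)}.$$

*Lower estimate.* Let $r_*$ attain the maximum in (18), and put $N=\lceil r_*\sqrt L\rceil\le2L$. Fix $\kappa$ with $|\xi|\le X_{r_*}$ and $|\eta|\le Y_{r_*}$. Then

$$V_\kappa\le CL\ \text{ on }[r_*/2,r_*],\qquad V_\kappa(r)\le2L^2/r^2\ \text{ on }(0,r_*].\tag{19}$$

We claim that

$$D_N\big(1_{(0,1)}e^{-\tau H_\kappa}\big)\ge e^{-CNL\log L}.\tag{20}$$

As in [13], restrict antisymmetric functions to the chamber $\mathcal W=\{0<x_1<\dots<x_N\}$. This identifies $\wedge^Ne^{-sH_\kappa}$ with the Dirichlet semigroup of $-\Delta+\mathbf V$ on $\mathcal W$, where $\mathbf V(x)=\sum_iV_\kappa(x_i)$. We bound this positive semigroup from below by Nash's logarithmic method [21].

Let $\zeta(x)=\prod_i\zeta_i(x_i)$, where the $\zeta_i$ are $L_2$-normalized copies of one smooth bump, supported in $N$ consecutive equal subintervals of $(\frac12,1)$. Then $\|\nabla\zeta\|_2^2\le CN^3$ and $\|\zeta\|_\infty\le(CN)^{N/2}$. For $0\le s\le\tau$ put

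$$\lambda(s)=\min\big(r_*,\sqrt{1+L(1-s/\tau)}\big),\qquad Z_s(x)=\lambda^{-N/2}\zeta(x/\lambda).$$

Thus $\lambda(0)=r_*$ and $\lambda(\tau)=1$. Moreover $\partial_sZ_s^2+\operatorname{div}(\mathbf bZ_s^2)=0$ with $\mathbf b=x\lambda'/\lambda$.

Choose $v_0\in C_c^\infty(\mathcal W\cap(0,r_*)^N)$ with $0\le v_0\le1$ and $v_0=1$ near the support of $Z_0$. Its evolution $v(s)$ is a classical solution, positive in $\mathcal W$ for $s>0$. Put $\mathbf w=\nabla\log v$. Integrating by parts and completing the square, we obtain

$$\begin{aligned}\frac d{ds}\int Z_s^2\log v&=\int\big(Z_s^2|\mathbf w|^2-2Z_s\nabla Z_s\cdot\mathbf w+Z_s^2\,\mathbf b\cdot\mathbf w-Z_s^2\mathbf V\big)\\&\ge-\int\big(2|\nabla Z_s|^2+\tfrac12|\mathbf b|^2Z_s^2+\mathbf VZ_s^2\big)\\&\ge-CN\Big(\frac{N^2}{\lambda^2}+\lambda'^2+\max_{[\lambda/2,\lambda]}V_\kappa\Big).\end{aligned}$$

By (19), the last bracket is at most $CL$ while $\lambda=r_*$, and at most $CL^2/\lambda^2$ afterwards. Its integral over $[0,\tau]$ is at most $CL\log L$. Since $\int Z_0^2\log v_0=0$, Jensen's inequality gives

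$$e^{-CNL\log L}\le\int\zeta^2v(\tau)\le(CN)^{N/2}\|v(\tau)\|_{L_2(\mathcal W\cap(0,1)^N)}.$$

As $\|v_0\|_2\le r_*^{N/2}$, this proves (20).

All singular values in (20) are at most one, so at least $N/2$ of them are at least $e^{-2CL\log L}$. Summing over the admissible $\kappa$ with the help of (17), we get $n_{B_1}(2CL\log L)\ge cL^{\gamma-1}$. This proves (v) for $d=3$.

For $d>3$, take the product of $\lfloor d/3\rfloor$ copies of this metric and $d-3\lfloor d/3\rfloor$ Euclidean lines. On product sets the operator $T_\Omega$ is a tensor product of contractions, so

$$\prod_in_{\Omega_i}(L/d)\le n_{\prod\Omega_i}(L)\le\prod_in_{\Omega_i}(L).$$

Each line contributes $L^{1+o(1)}$ by Steps 3 and 4. Lemma 2, applied to products of balls of radius $1$ and of radius $b$, gives the range stated in (v). □

**Remark 6.** The constant in (iii) is unchanged if the metric is altered on a bounded set, even on $Q$ itself. It equals $2/3$ for every metric that is Euclidean near infinity. On the other hand, it can be given any positive value by altering the metric only far away from $Q$.

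In [17, Remark 4] it was asked whether $\log\mathcal N(\varepsilon,I)/\psi_d(\varepsilon)$ converges for the Gaussian kernel. Among heat kernels the limit always exists if $d=1$, but it can fail to exist if $d=2$. Indeed, Steps 3 and 4 use (8) only in the form $\log|\chi(x)|=\beta\log|x|+o(\log L)$ for $1\le|x|\le L$. Let $\chi$ be a radial stretching whose exponent is alternately $1$ and $2$ on annuli $r_i<|x|<r_{i+1}$, where $\log r_{i+1}/\log r_i\to\infty$. For the corresponding $A$, the quotient accumulates at both $2/3$ and $1/3$.

**Remark 7.** We do not know whether the triple logarithm in (iv) is needed, or whether all exponents in $(\frac d2+1,d+1)$ occur when $d>3$ is not a multiple of three. The exact constant for $d=2$ and $\det A\ne1$ is also left open.

## 4. An application to small deviations of Gaussian fields

Let $X=(X(x))_{x\in Q}$ be the continuous centered Gaussian field with covariance $p_t(x,y)$. It is white noise that has diffused for time $t/2$ in the medium $(A,\rho)$, and its paths need not be differentiable. Put

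$$\varphi(\varepsilon)=-\log\mathbb P\Big(\sup_{x\in Q}|X(x)|\le\varepsilon\Big).$$

The general link between $\varphi$ and metric entropy is described in [16,4]. In our situation a direct argument is short and preserves the constants.

**Theorem 8.** *All assertions of Theorem 5 hold with $\varphi(\varepsilon)$ in place of $\log\mathcal N(\varepsilon,I)$, also for the $L_p$-norms with $2\le p<\infty$. In particular, for a planar metric as in* (iii),

$$-\log\mathbb P\Big(\sup_{x\in Q}|X(x)|\le\varepsilon\Big)\sim\frac{\vartheta}{3\pi}\cdot\frac{(\log\frac1\varepsilon)^3}{(\log\log\frac1\varepsilon)^2}.$$

**Proof.** It suffices to prove Lemma 2 for $\varphi$. Let $\xi_j$ be independent standard normal variables. The Karhunen–Loève expansion on $\Omega$ gives

$$\mathbb P(\|X\|_\Omega\le C\varepsilon)\le\prod_j\mathbb P\big(s_j(T_\Omega)|\xi_j|\le C\varepsilon\big)\le\prod_j\min\Big(1,\frac{C\varepsilon}{s_j(T_\Omega)}\Big).$$

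This is the lower bound.

With the notation of (5), the series $\sum\xi_ju_j$ converges uniformly on $Q$ almost surely and has the law of $X$. Hence $\varphi(\varepsilon)\le-\sum_j\log\mathbb P(|\xi_j|\le w_j)$. By (6), the terms with $s_j<e^{-L'}$ add up to at most $C\sum s_j^\eta<\infty$. Each other term is at most $L'+\log s_j+C$. Thus $\varphi(\varepsilon)\le S_{\Omega'}(L'+C)$, as required. □

**Remark 9.** For constant coefficients, the order of $\varphi$ is due to [4] when $d=1$ and to [17] in general. In the Euclidean case our constants $1$ and $2/3$ agree with the value $2^d/(d+1)!$ found for the $L_2$-norm in [14, Proposition 4.2].
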